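\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}

\newcommand\SIGMA{\boldsymbol{\sigma}}
\newcommand\G{\boldsymbol{G}}
\newcommand\vy{\boldsymbol{y}}
\newcommand\eps{\varepsilon}
\newcommand\Erw{\mathbb{E}}
\newcommand\pr{\mathbb{P}}
\newcommand\mpara{m_{\mathrm{para}}}
\newcommand\mMN{m_{\mathrm{MN}}}
\newcommand\topic[1]{\smallskip\noindent\textit{#1.}\ }

\begin{document}
\title{A Short Proof of the Threshold for\\
Parallel Reconstruction from Pooled Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\thispagestyle{plain}
\pagestyle{plain}

\begin{abstract}
The pooled data problem asks for a binary signal of length $n$ and weight
$k=n^\theta$, given only sums of its entries. Gebhard, Hahn-Klimroth, Kaaser
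and Loick showed that $(2+\eps)k\ln(n/k)/\ln k$ random parallel queries
determine the signal with high probability, which matches Djackov's lower bound.
We prove this theorem, for the same design and all $0<\theta<1$, from one
Gaussian integral, Bernoulli's inequality and the exponential series. All
competing signals are handled together, without a case distinction or an
optimization over the overlap, and the error bound is explicit and exponentially
small. Separately, we show that the other theorem of that paper, on greedy
reconstruction, is false as stated. The sharp threshold of the greedy algorithm
exceeds the claimed bound by a factor of $\sqrt e$.
\end{abstract}

\section{Introduction}
In the \emph{binary pooled data problem}, an unknown signal
$\SIGMA\in\{0,1\}^n$ has exactly $k$ one-entries. A query is a multiset of
coordinates, and its result is the sum of the corresponding entries. All $m$
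queries must be chosen before any result is seen. We work in the
\emph{sublinear regime}, where $k=n^\theta$ for a constant $0<\theta<1$.

Gebhard, Hahn-Klimroth, Kaaser and Loick~\cite{GHKL} study the random design
$\G$ in which every query draws $n/2$ coordinates uniformly with replacement.
They locate its \emph{information-theoretic threshold}, the number of queries
from which on the vector $\vy$ of results determines $\SIGMA$, at
\[
 \mpara=2\,\frac{k\ln(n/k)}{\ln k}=2\,\frac{1-\theta}{\theta}\,k .
\]
The purpose of this note is to give a short proof of that theorem.

\subsection{Related Work}
\topic{Information-Theoretic Aspects}
Random queries combined with a union bound were used for coin weighing by
Erd\H{o}s and R\'enyi~\cite{ER}. The lower bound $(1-o(1))\mpara$ is due to
Djackov~\cite{Dj}, and Grebinski and Kucherov~\cite{GK} came within a factor of
two of it. For $k=\Theta(n)$ the threshold was found by El Alaoui et
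al.~\cite{EA} and by Scarlett and Cevher~\cite{SC}.

We know of two proofs of the sharp upper bound in the sublinear regime. The one
in~\cite{GHKL} conditions on the degrees of $\G$ and divides the competing
signals by their overlap with $\SIGMA$. Large overlaps are excluded by a coupon
collector argument. The others require random walk asymptotics, a comparison of
the even and odd terms of a binomial sum, a Jensen gap estimate, and the
maximization of an entropy function through its first two derivatives. The
second proof, by Feige and Lellouche~\cite[Appendix~A.3]{FL}, is the closest to
ours. It is a union bound organized by Hamming distance, for the different design
in which the query matrix has independent Bernoulli$(1/2)$ entries.

Similar union bounds occur for noisy measurements, where they have been estimated
up to a constant factor in $m$. Rahnama Rad~\cite{Rad} shows that the logarithm
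of a bound on the summand is convex in the distance, and then checks the two
endpoints. Li, Sangwan, Li and Mazumdar~\cite{LSLM} bound the largest summand by
splitting the range of distances at $k^{1-\eps}$.

\topic{Algorithmic Aspects}
The \emph{Maximum Neighborhood (MN) Algorithm} of~\cite{GHKL} adds up, for each
entry, the centered results of the queries that contain it, and selects the $k$
highest scores. Theorem~1 of~\cite{GHKL} asserts that it succeeds with high
probability\footnote{That is, with probability $1-o(1)$ as $n\to\infty$. We
write w.h.p.} for $m>(1+\eps)\mMN$, where
\[
 \mMN=4\bigl(1-e^{-1/2}\bigr)\frac{1+\sqrt\theta}{1-\sqrt\theta}\,k\ln\frac nk .
\]
For a related score on the Bernoulli design, Feige and
Lellouche~\cite[Lemma~3]{FL} obtain this expression with $2$ in place of
$4(1-e^{-1/2})\approx1.574$. Hahn-Klimroth and M\"uller~\cite{HM} decode
efficiently from $O(k)$ queries of a spatially coupled design.

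\subsection{Our Contributions}
\topic{Information-Theoretic Results}
Our main contribution is a new proof of the following statement.

\begin{theorem}[{\cite[Theorem~2]{GHKL}}]\label{thm:inf}
Fix $0<\theta<1$ and $\eps>0$, and let $k=n^\theta$. For $m>(1+\eps)\mpara$,
w.h.p.\ no binary vector of weight $k$ other than $\SIGMA$ produces the results
$\vy$ on $\G$. In particular, exhaustive search recovers $\SIGMA$ from
$(\G,\vy)$ w.h.p.
\end{theorem}

The entire proof is in Section~\ref{sec:inf} and uses no result from the
literature. It bounds the failure probability by $(\pi/4+o(1))^{m/2}$. After a
change of one line it also covers the Bernoulli design of~\cite{FL}.

\topic{Algorithmic Results}
The algorithmic theorem of~\cite{GHKL} cannot be reproved, because its constant
is too small. The correct constant is $4(\sqrt e-1)\approx2.595$.

\begin{theorem}\label{thm:alg}
Fix $0<\theta<1$ and $\eps>0$, and let $k=n^\theta$ and $m^*=\sqrt e\,\mMN$.
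\begin{enumerate}
\item[(a)] If $m\ge(1+\eps)m^*$, the MN-Algorithm returns $\SIGMA$ w.h.p.
\item[(b)] If $\mMN\le m\le(1-\eps)m^*$, it fails w.h.p.
\end{enumerate}
\end{theorem}

We prove this correction in Section~\ref{sec:alg}. It plays no role in the proof
of Theorem~\ref{thm:inf}.

\subsection{Discussion}
We start from the same union bound as~\cite{GHKL,FL}, and we estimate a single
query by Fourier inversion, a standard tool for anti-concentration (see,
e.g.,~\cite{Hal}). What we contribute is the evaluation of the union bound. We
weaken the estimate for a single query until it is exponential in the Hamming
distance. The whole sum is then dominated by the square of an exponential series,
so there is no need to locate its largest term. This step is related to the use
of convexity in~\cite{Rad}, but it is applied to the probability alone and
preserves the sharp constant. None of the ingredients of~\cite{GHKL} listed above
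is needed, and neither is Stirling's formula.

\section{Model and Notation}
The queries $a_1,\dots,a_m$ are independent. Each consists of $\Gamma=n/2$
independent uniform draws from $[n]$, and $\G$ is the bipartite multigraph that
records the draws. The result of $a_j$ is $y_j=\sum_{i\in a_j}\SIGMA_i$, with
repetitions counted. As in~\cite{GHKL}, we ignore the rounding of $n/2$ and
$n^\theta$.

We fix an arbitrary signal $\SIGMA$ of weight $k$, so our results hold for a
uniformly random signal as well. For $b\in\{0,1\}$ let
$V_b=\{i:\SIGMA_i=b\}$. A \emph{competitor} is a vector
$\tau\in\{0,1\}^n\setminus\{\SIGMA\}$ of weight $k$. It arises from $\SIGMA$ by
flipping $d$ ones and $d$ zeros for some $1\le d\le k$, which we call its
\emph{distance}. Let $Z$ be the number of competitors that give the same results
as $\SIGMA$ on all $m$ queries.

\section{Information-Theoretic Achievability}\label{sec:inf}
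We deduce Theorem~\ref{thm:inf} from a first moment bound for finite $n$.

\begin{proposition}\label{prop:first}
Let $1\le k\le n/4$ and $\lambda=k^{-m/(2k)}$. Then
\[
 \Erw[Z]\le(\pi/4)^{m/2}\exp\bigl(2\sqrt{kn\lambda}\bigr).
\]
\end{proposition}

We first consider a single query.

\begin{lemma}\label{lem:query}
A fixed competitor $\tau$ at distance $d\le n/4$ agrees with $\SIGMA$ on a given
query with probability at most $\sqrt{\pi/(8d)}$.
\end{lemma}

\begin{proof}
The difference $D$ of the two results is a sum of $n/2$ independent terms, one
per draw. Each term takes the values $1$ and $-1$ with probability $d/n$ apiece,
and is $0$ otherwise. Hence, for $|t|\le1/2$,
\begin{equation}\label{eq:cf}
 \Erw\bigl[e^{2\pi\mathrm{i}tD}\bigr]
 =\Bigl(1-\frac{4d}{n}\sin^2\pi t\Bigr)^{n/2}\le e^{-8dt^2},
\end{equation}
because $0\le1-u\le e^{-u}$ on $[0,1]$ and $|\sin\pi t|\ge2|t|$. As $D$ is an
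integer,
\begin{align*}
 \pr(D=0)&=\int_{-1/2}^{1/2}\Erw\bigl[e^{2\pi\mathrm{i}tD}\bigr]\,\mathrm{d}t\\
 &\le\int_{-\infty}^{\infty}e^{-8dt^2}\,\mathrm{d}t=\sqrt{\frac{\pi}{8d}}.
 \qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:first}]
For $1\le d\le k$, Bernoulli's inequality with exponent $d/k\le1$ gives
\begin{equation}\label{eq:chord}
 k^{d/k}\le(1+k)^{d/k}\le1+d\le2d .
\end{equation}
By Lemma~\ref{lem:query} and independence, a competitor at distance $d$ therefore
agrees with $\SIGMA$ on all queries with probability at most
\[
 \Bigl(\frac\pi4\cdot\frac1{2d}\Bigr)^{m/2}
 \le\Bigl(\frac\pi4\Bigr)^{m/2}\lambda^d .
\]
There are $\binom kd\binom{n-k}d\le(kn)^d/(d!)^2$ such competitors, and
\[
 \sum_{d=1}^k\frac{(kn\lambda)^d}{(d!)^2}
 \le\Biggl(\sum_{d=0}^\infty\frac{(kn\lambda)^{d/2}}{d!}\Biggr)^{2}
 =e^{2\sqrt{kn\lambda}}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:inf}]
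The assumption $m>(1+\eps)\mpara$ says precisely that $\lambda<(k/n)^{1+\eps}$.
Thus $\sqrt{kn\lambda}\le k(k/n)^{\eps/2}=o(k)$, which is $o(m)$. For large $n$
we have $k\le n/4$, and Proposition~\ref{prop:first} yields
\[
 \pr(Z\ge1)\le\Erw[Z]\le(\pi/4)^{m/2}e^{o(m)} .
\]
This tends to zero since $\pi<4$.
\end{proof}

\begin{remark}
Inequality~\eqref{eq:chord} loses only a factor of two at $d=k$, the distance
that determines the threshold. At intermediate distances it loses much more, and
we obtain $e^{o(k)}$ for the sum instead of $o(1)$. The factor $(\pi/4)^{m/2}$
absorbs this loss.
\end{remark}

\begin{remark}
For the Bernoulli design of~\cite{FL}, line~\eqref{eq:cf} becomes
$\Erw[e^{2\pi\mathrm{i}tD}]=\cos^{2d}\pi t\le e^{-\pi^2dt^2}\le e^{-8dt^2}$. The
rest of the proof is unchanged.
\end{remark}

\section{MN-Algorithm}\label{sec:alg}
\topic{Outline}
Let $z_j=y_j-k/2$, and let $B_{ij}$ indicate that $i$ occurs in $a_j$. The
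MN-Algorithm sets to one the $k$ coordinates with the largest scores
\[
 s_i=\sum_{j=1}^m z_jB_{ij}.
\]
In the notation of~\cite{GHKL}, $s_i=\Psi_i-\Delta_i^\star k/2$. The algorithm
succeeds if the margin $\min_{V_1}s_i-\max_{V_0}s_i$ is positive, and it fails if
the margin is negative.

Put $q=e^{-1/2}$. Since $\Erw[z_j]=0$, we have
\begin{align*}
 \Erw[z_jB_{ij}]&=-\pr(B_{ij}=0)\,\Erw[z_j\mid B_{ij}=0]\\
 &=\Bigl(1-\frac1n\Bigr)^{\Gamma}
   \Bigl(\frac k2-\Gamma\,\frac{k-\SIGMA_i}{n-1}\Bigr).
\end{align*}
So for $i\in V_1$ and $i'\in V_0$,
\begin{equation}\label{eq:gap}
 \Erw[s_i-s_{i'}]=m\Bigl(1-\frac1n\Bigr)^{\Gamma}\frac{\Gamma}{n-1}
 \sim\frac{qm}2 .
\end{equation}
The analysis in~\cite{GHKL} takes this gap to be $m/2$, the contribution of a
one-entry to its own score. However, only $k-1$ \emph{other} one-entries
contribute to that score, against $k$ for a zero-entry. The two cutoffs in
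Corollary~6 of~\cite{GHKL} therefore differ by about $(1-q)m/2$, and the
corollary does not separate the scores.

To find the true threshold we condition on $\vy$ and determine the extreme score
in each of $V_0$ and $V_1$. We use two classical results, which are stated in the
appendix.

\topic{Formal Analysis}
Assume for now that $\mMN\le m\le n^3$. Call $\vy$ \emph{typical} if
\[
 \max_j|z_j|\le\sqrt k\ln n\quad\text{and}\quad
 \Bigl|\sum_jz_j^2-\frac{mk}2\Bigr|\le\frac{mk}{\ln n}.
\]
The $y_j$ are independent $\mathrm{Bin}(n/2,k/n)$ variables. By the Chernoff
bound, the first condition fails with probability at most
$me^{-\Omega(\ln^2n)}=o(1)$. The second holds w.h.p.\ by Chebyshev's inequality,
because $\Erw[z_j^2]=(1-k/n)k/2$ and $\Erw[z_j^4]=O(k^2)$. All estimates below
are uniform over typical $\vy$.

\begin{lemma}\label{lem:moments}
Given a typical $\vy$, the scores in $V_b$ have a common mean $\mu_b$ and a
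common variance $v_b$, and
\[
 \mu_1-\mu_0\sim qm/2,\qquad v_0\sim v_1\sim q(1-q)mk/2 .
\]
\end{lemma}

\begin{proof}
Given $\vy$, the queries are still independent, and $a_j$ consists of $y_j$
independent uniform draws from $V_1$ and $\Gamma-y_j$ from $V_0$. It misses a
fixed element of $V_b$ with probability $q_{bj}$, where
\begin{align*}
 q_{1j}&=\Bigl(1-\frac1k\Bigr)^{k/2+z_j}
   =q-\frac{qz_j}k+O\Bigl(\frac{\ln^2n}k\Bigr),\\
 q_{0j}&=\Bigl(1-\frac1{n-k}\Bigr)^{(n-k)/2-z_j}\\
   &=q+\frac{qz_j}{n-k}+O\Bigl(\frac{\ln^2n}k\Bigr).
\end{align*}
Since $\mu_b=\sum_jz_j(1-q_{bj})$, we get
\[
 \mu_1-\mu_0=\Bigl(\frac qk+\frac q{n-k}\Bigr)\sum_jz_j^2
 +O\Bigl(\frac{m\ln^3n}{\sqrt k}\Bigr)\sim\frac{qm}2 .
\]
The claim on $v_b=\sum_jz_j^2q_{bj}(1-q_{bj})$ follows from $q_{bj}=q+o(1)$.
\end{proof}

\begin{lemma}\label{lem:extremes}
Let $w=\sqrt{q(1-q)mk\ln n}$. Given a typical $\vy$,
\[
 \frac{\max_{V_0}s_i-\mu_0}{w}\to1\quad\text{and}\quad
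 \frac{\mu_1-\min_{V_1}s_i}{w}\to\sqrt\theta
\]
in probability.
\end{lemma}

\begin{proof}
All probabilities are conditional on $\vy$. Fix $\beta>0$ and $b\in\{0,1\}$. For
$i\in V_b$ let $X_i=(-1)^b(s_i-\mu_b)$. This is a sum of independent centered
terms of absolute value at most $M=\sqrt k\ln n$. By Lemma~\ref{lem:moments},
$u=\beta w/\sqrt{v_b}$ satisfies $u\sim\beta\sqrt{2\ln n}$ and
$uM/\sqrt{v_b}=O(m^{-1/2}\ln^{3/2}n)=o(1)$. Hence Lemma~\ref{lem:kolmogorov}
gives
\[
 p:=\pr(X_i>\beta w)=n^{-\beta^2+o(1)} .
\]

Next we apply Lemma~\ref{lem:na}. For each $j$, the multiplicities in $a_j$ of
the elements of $V_b$ are multinomial. So the family
$((-1)^bz_jB_{ij})_{i\in V_b}$ is negatively associated by (i) and (iii),
whatever the sign of $z_j$. These families are independent over $j$, so
$(X_i)_{i\in V_b}$ is negatively associated by (ii) and (iii). By (iv) and the
union bound,
\[
 1-e^{-|V_b|p}\le\pr\Bigl(\max_{i\in V_b}X_i>\beta w\Bigr)\le|V_b|p .
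\]
For $b=0$ we have $|V_b|\sim n$, so this probability tends to $1$ if $\beta<1$
and to $0$ if $\beta>1$. For $b=1$ we have $|V_b|=n^\theta$, and the same holds
with $\sqrt\theta$ as the critical value of $\beta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Let $\mMN\le m\le n^3$ and condition on a typical $\vy$. From
$\ln(n/k)=(1-\theta)\ln n$ we obtain
\[
 m^*=4\,\frac{1-q}{q}\,(1+\sqrt\theta)^2\,k\ln n .
\]
Lemma~\ref{lem:moments} then shows that
\[
 \frac{\mu_1-\mu_0}{w}\sim(1+\sqrt\theta)\sqrt{m/m^*} .
\]
By Lemma~\ref{lem:extremes}, the margin divided by $w$ equals
$(\mu_1-\mu_0)/w-(1+\sqrt\theta)$, up to an error that tends to zero in
probability. Thus the margin is w.h.p.\ positive if $m\ge(1+\eps)m^*$, and
w.h.p.\ negative if $m\le(1-\eps)m^*$.

It remains to prove (a) for $m>n^3$. Let $i\in V_1$ and $i'\in V_0$. For large
$n$, the unconditional mean of $s_i-s_{i'}$ is at least $m/4$
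by~\eqref{eq:gap}, and its variance is at most $m\Erw[z_1^2]\le mk/2$.
Chebyshev's inequality and a union bound over at most $kn$ pairs bound the
failure probability by $8k^2n/m=o(1)$.
\end{proof}

\section{Conclusions and Open Problems}
The sharp upper bound for parallel reconstruction follows from a single union
bound, which can be summed directly once~\eqref{eq:chord} has been applied.
Proposition~\ref{prop:first} even gives a little more than
Theorem~\ref{thm:inf}. If $m\ge\mpara+Ck/\ln k$, then
$\lambda\le e^{-C/2}k/n$ and
\[
 \Erw[Z]\le(\pi/4)^{m/2}\exp\bigl(2e^{-C/4}k\bigr),
\]
which tends to zero for a sufficiently large constant $C=C(\theta)$. We have not
determined the best $C$. Our proof also leaves open whether an efficient decoder
for $\G$ can succeed near $\mpara$. The threshold of the MN-Algorithm in
Theorem~\ref{thm:alg} is larger by a factor of order $\ln n$.

\appendix
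The following results are used only in Section~\ref{sec:alg}. The first is the
asymptotic form of Kolmogorov's upper and lower exponential bounds.

\begin{lemma}[{\cite[Theorem~5.2.2]{Stout}}]\label{lem:kolmogorov}
For each $n$, let $X$ be a finite sum of independent centered random variables,
each of absolute value at most $M$, and let $v>0$ be the variance of $X$. If
$u\to\infty$ and $uM/\sqrt v\to0$ as $n\to\infty$, then
\[
 \pr\bigl(X>u\sqrt v\bigr)=\exp\bigl(-(1+o(1))u^2/2\bigr).
\]
\end{lemma}

A finite family of random variables is \emph{negatively associated} if any two
nondecreasing functions of disjoint subfamilies have nonpositive covariance.

\begin{lemma}[\cite{JP,DR}]\label{lem:na}
Negative association has the following properties.
\begin{enumerate}
\item[(i)] The coordinates of a multinomial vector are negatively associated.
\item[(ii)] A union of independent negatively associated families is negatively
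associated.
\item[(iii)] Functions of pairwise disjoint subfamilies of a negatively
associated family are negatively associated, provided that they are all
nondecreasing or all nonincreasing.
\item[(iv)] If $(X_i)$ is negatively associated, then
$\pr(\max_iX_i\le t)\le\prod_i\pr(X_i\le t)$ for every real $t$.
\end{enumerate}
\end{lemma}

\end{document}
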